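# A projection descent method for pseudomonotone variational inequalities with complexity adapted to the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a projection descent method for variational inequalities on a closed convex set $K\subset\mathbb R^n$. If the operator is continuous and the dual (Minty) problem is solvable, the whole sequence converges to a solution, with no lower bound assumed on the step sizes. This covers all solvable continuous pseudomonotone problems. Suppose in addition that $K$ is compact and that the operator has a known Euclidean Lipschitz constant. The method can then be tuned to a tolerance $\varepsilon$ so that all but $O(w(K)/\varepsilon)$ iterates have projection residual at most $\varepsilon$, where $w(K)$ is the Gaussian width of $K$. On the simplex this is $O(\sqrt{\log n}/\varepsilon)$, against the classical $O(\varepsilon^{-2})$. We also prove a bound in terms of covering numbers, and a lower bound valid for randomized methods. Together they determine the complexity of Lipschitz pseudomonotone problems on every compact convex set that is closed under shrinking coordinates toward zero, and on every polytope. The remaining gap is polylogarithmic in $n$, in $\operatorname{diam}(K)/\varepsilon$ and, for polytopes, in the number of vertices. The bounds count iterations and operator evaluations, not arithmetic operations.

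**MSC:** 49J40; 65K15; 90C60

**Keywords:** variational inequalities; pseudomonotone operators; projection method; Gaussian width; oracle complexity

## 1 Introduction

Variational inequalities provide a common form for optimality conditions, complementarity problems and equilibrium models [1]. Given a closed convex set $K$ and an operator $T$, the solutions are the fixed points of $u\mapsto P_K[u-\rho T(u)]$, and projection methods start from this fact. The best known is Korpelevich's extragradient method [2],

$$\bar u^k=P_K[u^k-\rho T(u^k)],\qquad u^{k+1}=P_K[u^k-\rho T(\bar u^k)].$$

Projection and contraction methods [3, 4] use the predictor $\bar u^k$ to build a direction along which the distance to the solutions decreases. Bnouhachem, Ansari and Wen [5] combined two such directions and optimized the step length. Their main result [5, Theorem 3] gives convergence for solvable continuous pseudomonotone problems, provided that the prediction step sizes stay bounded away from zero. It gives no rate.

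For other methods, convergence is known without that proviso [6]. Methods that keep all their separating half-spaces converge whenever $T$ is continuous and the dual problem has a solution [7, 8]. For Lipschitz operators with a dual solution, two kinds of rate are known. Extragradient methods reach residual $\varepsilon$ after $O(D^2/\varepsilon^2)$ evaluations, where $D$ is the diameter of $K$ [9]. An ellipsoid method needs a number of steps polynomial in $n$ and $\log(1/\varepsilon)$ [10]. Neither bound profits from the shape of $K$. For monotone operators the shape is known to help: with Euclidean Lipschitz continuity on sets such as simplices, Loginov *et al.* [11, Appendix G] obtain a weak gap of order $N^{-2}$ after $N$ evaluations, up to logarithms, and show that this exponent is optimal.

Our purpose is to strengthen [5, Theorem 3] to a convergence theorem with a rate adapted to $K$, without assuming monotonicity. For a modified method and a continuous operator with a dual solution, we prove convergence and bound the number of iterations with a large prediction step (Theorem 2). For Lipschitz operators on compact sets, this yields two bounds on the number of iterates with residual above $\varepsilon$ (Corollary 1). They are of order

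$$\frac{w(K)}{\varepsilon}\qquad\text{and}\qquad \log\Bigl(2+\frac Dr\Bigr)\Bigl(\log|P|+\frac{r^2}{\varepsilon^2}\Bigr),$$

where $P$ is any finite $r$-net of $K$. We then prove matching lower bounds for Lipschitz pseudomonotone operators on each set in the two classes named in the abstract, up to the logarithmic factors stated there (Theorem 4). For example, on the unit $\ell_p$ ball with $1\le p\le2$ the complexity is $\min\{n,\varepsilon^{-p}\}$ up to logarithms. To our knowledge, bounds of this kind are new for pseudomonotone problems.

Several ingredients are borrowed. The direction comes from [3, 4], and the retention of half-spaces from [7, 8]. Our anchor update combines the center of gravity method [12], multiplicative weights [13] and the Gaussian comparison used in margin bounds [14]; see also [15]. Mean width serves as a potential for nested convex bodies in [16]. The quantity $\log|P|+r^2/\varepsilon^2$, the Wills functional and the quantity $s(K,\varepsilon)$ of Section 4 are familiar in Gaussian estimation and coding [17–19]. Revealing a hard instance gradually is a standard device [20]. The two main additional steps are an estimate for the convex hull of a net (Lemma 6) and a Lipschitz pseudomonotone operator attached to an arbitrary finite chain of compact convex sets (Proposition 1).

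## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, $t_+=\max\{t,0\}$, and $g$ is a standard Gaussian vector. For a nonempty closed convex set $K\subset\mathbb R^n$ and a continuous map $T:K\to\mathbb R^n$, we seek $u^*\in K$ with

$$\langle T(u^*),v-u^*\rangle\ge0\quad\forall v\in K.\tag{1}$$

The solution set of the dual problem is

$$S_D=\{u^*\in K:\ \langle T(v),v-u^*\rangle\ge0\ \ \forall v\in K\}.$$

The operator $T$ is *pseudomonotone* if $\langle T(u),v-u\rangle\ge0$ implies $\langle T(v),v-u\rangle\ge0$ for all $u,v\in K$. In that case every solution of (1) lies in $S_D$. If $K$ is compact, then (1) has a solution [1].

For $u\in K$ and $\rho>0$, the projection residual is $e(u,\rho)=u-P_K[u-\rho T(u)]$. When $T$ is $L$-Lipschitz, we call $u\in K$ an *$\varepsilon$-solution* if $\|e(u,1/L)\|\le\varepsilon$.

**Lemma 1** [1] *Let $C$ be nonempty, closed and convex, and let $z\in\mathbb R^n$ and $v\in C$. Then*

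(a) $\langle z-P_C(z),v-P_C(z)\rangle\le0$;

(b) $\|P_C(z)-v\|^2\le\|z-v\|^2-\|z-P_C(z)\|^2$.

*Moreover, $P_C$ and $I-P_C$ are nonexpansive.*

**Lemma 2** [1, 21] *A point $u\in K$ solves (1) if and only if $e(u,\rho)=0$. As functions of $\rho>0$, $\|e(u,\rho)\|$ is nondecreasing and $\|e(u,\rho)\|/\rho$ is nonincreasing.*

Let $q$ be a positive integrable function on $\mathbb R^n$. We call $z$ a *center* of $q$ if every closed half-space containing $z$ carries at least one third of $\int q$. By the following form of Grünbaum's theorem, the centroid of a log-concave $q$ is a center.

**Lemma 3** [22] *For a log-concave probability density, every closed half-space containing the centroid has probability at least $\exp(-1)$.*

For a nonempty compact convex set $A\subset\mathbb R^n$ and $\sigma>0$, define the *Gaussian width* and the scaled *Wills functional* by

$$w(A)=\mathbb E\max_{a\in A}\langle a,g\rangle,\qquad W_\sigma(A)=\frac1{(2\pi\sigma^2)^{n/2}}\int_{\mathbb R^n}\exp\Bigl(-\frac{\operatorname{dist}(x,A)^2}{2\sigma^2}\Bigr)dx.$$

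**Lemma 4**

(a) $\log W_\sigma(A)\le w(A)/\sigma$.

(b) *If $A$ is the convex hull of $V$ points of norm at most $r$, then $w(A)\le r\sqrt{2\log V}$.*

(c) *If $A\subset A_1\cup\dots\cup A_l$, then $W_\sigma(A)\le\sum_iW_\sigma(A_i)$.*

(d) *$W_\sigma$ is invariant under isometries and multiplicative under Cartesian products. For a cube of side $D$ in $\mathbb R^j$ it is at most $(1+D/\sigma)^j$.*

*Proof* The substitution $x=\sigma g$ gives

$$W_\sigma(A)=\mathbb E\exp\max_{a\in A}\Bigl(\frac{\langle a,g\rangle}\sigma-\frac{\|a\|^2}{2\sigma^2}\Bigr).$$

Thus (a) is the inequality of McMullen and Vitale [23, 24], which states that $\mathbb E\exp\sup_t(X_t-\frac12\mathbb EX_t^2)\le\exp\mathbb E\sup_tX_t$ for a bounded centered Gaussian process. Part (b) is the usual bound for a maximum of Gaussian variables. Part (c) holds pointwise for the integrands. Part (d) follows from Fubini's theorem, since an interval of length $D$ has $W_\sigma=1+D/(\sigma\sqrt{2\pi})$. □

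## 3 Algorithm and convergence results

In this section $T$ is continuous and $S_D\ne\emptyset$. The method keeps a convex set $C_k\supset S_D$, a weight function $q_k$ and an anchor $z^k$. The iterate is the projection of the anchor onto $C_k$.

**Algorithm 1**

*Step 1.* Choose $\sigma>0$, $\bar\rho>0$ and a nonempty compact convex set $A\subset\mathbb R^n$. Put $k=0$, $C_0=K$ and

$$q_0(x)=(2\pi\sigma^2)^{-n/2}\exp\bigl(-\operatorname{dist}(x,A)^2/(2\sigma^2)\bigr).$$

Let $z^0$ be a center of $q_0$.

*Step 2.* Put $u^k=P_{C_k}(z^k)$. If $e(u^k,\bar\rho)=0$, stop.

*Step 3.* Let $\rho_k$ be the first of $\bar\rho,\bar\rho/2,\bar\rho/4,\dots$ for which $\bar u^k=P_K[u^k-\rho_kT(u^k)]$ satisfies

$$\rho_k\|T(u^k)-T(\bar u^k)\|\le\tfrac12\|u^k-\bar u^k\|.\tag{2}$$

*Step 4.* Put

$$d^k=(u^k-\bar u^k)-\rho_k\bigl(T(u^k)-T(\bar u^k)\bigr),$$

$$C_{k+1}=\{x\in C_k:\langle d^k,x-\bar u^k\rangle\le0\},\qquad p^k=P_{C_{k+1}}(z^k).$$

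*Step 5.* If $\|z^k-p^k\|<2\sigma$, call the iteration *short*, and keep $q_{k+1}=q_k$ and $z^{k+1}=z^k$. Otherwise call it *long*, put $a^k=(z^k-p^k)/\|z^k-p^k\|$ and

$$\ell_k(x)=\bigl(1+\langle a^k,x-z^k\rangle/\sigma\bigr)_+,\qquad q_{k+1}=q_k\exp(-\ell_k),$$

and let $z^{k+1}$ be a center of $q_{k+1}$. Increase $k$ by one and return to Step 2.

**Remark 1** The vector $d^k$ is the direction $d_1$ of [5], formed with one predictor instead of two. With a fixed anchor, Algorithm 1 would be a shrinking projection method of the type studied in [7, 8]. The improved rate comes from Step 5.

**Remark 2** Centers and projections onto $C_k$ need no values of $T$, but they cost more than an extragradient step. The net used in Corollary 1(ii) may also be exponentially large. We make no claim about arithmetic cost.

We first collect the properties of one iteration.

**Lemma 5** *Algorithm 1 is well defined. At every iteration that passes Step 2, we have $S_D\subset C_{k+1}$ and*

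$$\tfrac23\|u^k-\bar u^k\|\le\operatorname{dist}(u^k,C_{k+1})\le\|z^k-p^k\|.\tag{3}$$

*Moreover, the point $\hat u^k=P_K[u^k-2\rho_kT(u^k)]$ satisfies $\|u^k-\hat u^k\|\le2\|u^k-\bar u^k\|$ and*

$$\|e(u^k,\rho)\|\le\max\bigl\{2\|u^k-\bar u^k\|,\ 2\rho\|T(u^k)-T(\hat u^k)\|\bigr\}\quad\text{for }0<\rho\le\bar\rho.\tag{4}$$

*Proof* Assume inductively that $S_D\subset C_k$, so that $u^k\in K$ is defined. If a trial value $\rho$ is rejected in Step 3, then

$$\|e(u^k,\rho)\|/\rho<2\|T(u^k)-T(u^k-e(u^k,\rho))\|.\tag{5}$$

As $\rho\to0$, the right side tends to zero. By Lemma 2, the left side is at least $\|e(u^k,\bar\rho)\|/\bar\rho>0$. Hence Step 3 terminates.

Let $u^*\in S_D$. Lemma 1(a) and the definition of $S_D$ give

$$\langle u^k-\rho_kT(u^k)-\bar u^k,\bar u^k-u^*\rangle\ge0,\qquad\rho_k\langle T(\bar u^k),\bar u^k-u^*\rangle\ge0.$$

Adding these shows that $u^*\in C_{k+1}$. Each $q_k$ is positive, integrable and log-concave, so centers exist by Lemma 3.

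Write $y=u^k-\bar u^k\ne0$. By (2), $\|d^k-y\|\le\|y\|/2$. Hence $d^k\neq0$ and

$$2\langle d^k,y\rangle\ge\|d^k\|^2+\tfrac34\|y\|^2\ge\sqrt3\,\|d^k\|\|y\|.$$

Every $x\in C_{k+1}$ satisfies $\langle d^k,u^k-x\rangle\ge\langle d^k,y\rangle$, which gives the first inequality in (3). Since $p^k\in C_{k+1}\subset C_k$, Lemma 1(b) gives $\|u^k-p^k\|\le\|z^k-p^k\|$, and the second inequality follows.

By Lemma 2, $\|u^k-\hat u^k\|=\|e(u^k,2\rho_k)\|\le2\|y\|$. This also proves (4) for $\rho\le2\rho_k$. If $2\rho_k<\rho\le\bar\rho$, then the value $2\rho_k$ was rejected. In this case (4) follows from (5) at $2\rho_k$ and from $\|e(u^k,\rho)\|/\rho\le\|e(u^k,2\rho_k)\|/(2\rho_k)$. □

The next theorem bounds the number of long iterations over the entire run.

**Theorem 1** *For every $u^*\in S_D$, the number of long iterations is at most*

$$\Lambda=7\Bigl(\log W_\sigma(A)+\frac{\operatorname{dist}(u^*,A)^2}{2\sigma^2}\Bigr).\tag{6}$$

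*Proof* Let $Z_k=\int q_k$, so that $Z_0=W_\sigma(A)$. Fix $k$, and let $I$ be the set of long iterations before $k$.

For $i\in I$, the half-space $\{x:\langle a^i,x-z^i\rangle\ge0\}$ carries at least one third of $Z_i$. On this half-space $\ell_i\ge1$, and elsewhere $\ell_i\ge0$. Hence

$$Z_{i+1}\le\Bigl(1-\frac{1-\exp(-1)}3\Bigr)Z_i\le\exp(-0.236)Z_i,$$

and therefore

$$\log Z_k\le\log W_\sigma(A)-0.236\,|I|.\tag{7}$$

For a lower bound, let $X=u^*+\sigma g$ and let $\varphi$ be its density. Since $Z_k=\mathbb E[q_k(X)/\varphi(X)]$, Jensen's inequality gives

$$\log Z_k\ge\frac n2-\frac{\mathbb E\operatorname{dist}(X,A)^2}{2\sigma^2}-\sum_{i\in I}\mathbb E\ell_i(X).$$

Here

$$\mathbb E\operatorname{dist}(X,A)^2\le\mathbb E\|X-P_A(u^*)\|^2=\operatorname{dist}(u^*,A)^2+n\sigma^2.$$

For $i\in I$ we have $u^*\in C_{i+1}$, so Lemma 1(a) gives

$$\langle a^i,u^*-z^i\rangle=\langle a^i,u^*-p^i\rangle-\|z^i-p^i\|\le-2\sigma.$$

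As $\langle a^i,g\rangle$ is standard normal, $\mathbb E\ell_i(X)\le\mathbb E(\langle a^i,g\rangle-1)_+<0.084$. Thus

$$\log Z_k\ge-\frac{\operatorname{dist}(u^*,A)^2}{2\sigma^2}-0.084\,|I|.\tag{8}$$

Since $0.236-0.084>1/7$, inequalities (7) and (8) give $|I|\le\Lambda$. □

To use (6), we want a set $A$ that approximates $K$ and has a small Wills functional. A finite net would be a natural choice, but Lemma 3 requires $A$ to be convex. We now show that passing to the convex hull of a net costs little. The proof averages random points, as in Maurey's empirical method [25], and rounds back to the net after each averaging.

A set $P\subset K$ is an *$r$-net* of $K$ if every point of $K$ is within distance $r$ of $P$.

**Lemma 6** *Let $K$ be compact and convex with diameter $D$, and let $P$ be a finite $r$-net of $K$, where $r>0$. Put $h=\log|P|$ and $J=\lceil\log_2(1+D/r)\rceil$. Then*

$$\log W_\sigma(\operatorname{conv}P)\le h+(3J+10)\frac{r\sqrt h}\sigma.$$

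*Proof* Fix a map $\pi:K\to P$ with $\|x-\pi(x)\|\le r$. Define

$$Q=\{y-\pi(y):\ y=\tfrac14(p_1+p_2+p_3+p_4),\ p_i\in P\},$$

$$Q'=\{0\}\cup\{r(p'-p)/\|p'-p\|:\ p,p'\in P,\ p\ne p'\}.$$

The set $Q$ is well defined because $K$ is convex. Both sets consist of vectors of norm at most $r$, and $|Q|\le|P|^4$, $|Q'|\le|P|^2$. We claim that

$$\operatorname{conv}P\subset P+B,\qquad\text{where }B=J\operatorname{conv}Q+5\operatorname{conv}Q'.\tag{9}$$

Let $a\in\operatorname{conv}P$, and let $X_0$ be a $P$-valued random vector with mean $a$. Given the law of $X_j$, let $Y_j$ be the average of four independent copies of $X_j$, and put $X_{j+1}=\pi(Y_j)$. Then

$$\mathbb EX_j-\mathbb EX_{j+1}=\mathbb E[Y_j-\pi(Y_j)]\in\operatorname{conv}Q.$$

Summing over $j<J$ gives $a-\mathbb EX_J\in J\operatorname{conv}Q$.

Let $t_j=(\mathbb E\|X_j-\mathbb EX_j\|^2)^{1/2}$. We have $t_0\le D$ and

$$t_{j+1}\le(\mathbb E\|X_{j+1}-\mathbb EY_j\|^2)^{1/2}\le t_j/2+r.$$

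Hence $t_J\le2^{-J}D+2r\le3r$. Two independent copies of $X_J$ therefore have mean squared distance at most $18r^2$. It follows that some $p\in P$ satisfies $\mathbb E\|X_J-p\|\le5r$. The vector $X_J-p$ is $\|X_J-p\|/r$ times an element of $Q'$, and $0\in Q'$. Thus $\mathbb EX_J-p\in5\operatorname{conv}Q'$, which proves (9).

Gaussian width is additive under Minkowski sums, so Lemma 4(b) gives

$$w(B)\le Jr\sqrt{8h}+5r\sqrt{4h}\le(3J+10)r\sqrt h.$$

By (9) and Lemma 4(c),(d), $W_\sigma(\operatorname{conv}P)\le|P|\,W_\sigma(B)$. Lemma 4(a) completes the proof. □

We can now prove the main convergence theorem. Let

$$\omega(t)=\sup\{\|T(u)-T(v)\|:\ u,v\in K,\ \|u-v\|\le t\}\in[0,\infty].$$

**Theorem 2** *Let $T$ be continuous and let $u^*\in S_D$. (If $T$ is pseudomonotone, $u^*$ may be any solution of (1).) For every choice of $\sigma$, $\bar\rho$ and $A$, the following hold.*

(i) *Algorithm 1 either stops at a solution of (1), or generates a sequence $\{u^k\}$ that converges to a solution of (1).*

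(ii) *With $\Lambda$ as in (6), all but at most $\Lambda$ of the iterations that pass Step 2 satisfy $\|u^k-\bar u^k\|<3\sigma$ and*

$$\|e(u^k,\bar\rho)\|\le\max\{6\sigma,\ 2\bar\rho\,\omega(6\sigma)\}.\tag{10}$$

*Proof* (i) If the algorithm stops, apply Lemma 2. Otherwise, Theorem 1 gives $k_0$ and $z$ such that $z^k=z$ for all $k\ge k_0$. For $l>k\ge k_0$ we have $u^l\in C_k$, so Lemma 1(b) yields

$$\|u^l-u^k\|^2\le\|u^l-z\|^2-\|u^k-z\|^2.$$

The numbers $\|u^k-z\|$, $k\geq k_0$, are thus nondecreasing. They are bounded by $\|u^*-z\|$ because $u^*\in C_k$. Hence $\{u^k\}$ is a Cauchy sequence, with a limit $u^\infty\in K$.

By (3), $\|u^k-\bar u^k\|\le\frac32\|u^k-u^{k+1}\|\to0$. So $\hat u^k\to u^\infty$ as well, and $T(u^k)-T(\hat u^k)\to0$ by continuity. Now (4) gives $e(u^k,\bar\rho)\to0$. Therefore $e(u^\infty,\bar\rho)=0$, and $u^\infty$ solves (1).

(ii) In a short iteration, (3) gives $\|u^k-\bar u^k\|<3\sigma$. Then $\|u^k-\hat u^k\|<6\sigma$, and (4) gives (10). By Theorem 1, at most $\Lambda$ iterations are long. □

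**Corollary 1** *Let $K$ be compact with diameter $D$, let $T$ be $L$-Lipschitz, and let $S_D\ne\emptyset$. Run Algorithm 1 with $\bar\rho=1/L$ and $\sigma=\varepsilon/12$. Each iteration uses at most three evaluations of $T$. The number of iterates $u^k$ that are not $\varepsilon$-solutions is bounded as follows.*

(i) *If $A=K$, it is at most $84\,w(K)/\varepsilon$.*

(ii) *If $A=\operatorname{conv}P$, with $P$, $r$, $h$, $J$ as in Lemma 6, it is at most*

$$7\Bigl(h+12(3J+10)\frac{r\sqrt h}\varepsilon+72\frac{r^2}{\varepsilon^2}\Bigr).\tag{11}$$

*Proof* The value $1/(2L)$ always satisfies (2), so Step 3 makes at most two trials. The right side of (10) is at most $12\sigma=\varepsilon$. It remains to bound (6). For (i), use Lemma 4(a) and $u^*\in A$. For (ii), use Lemma 6 and $\operatorname{dist}(u^*,A)\le r$. □

**Remark 3** In the setting of Corollary 1, the bound (6) also contains the two familiar rates. If $A=\{u\}$, then $W_\sigma(A)=1$ and $\Lambda=504\|u-u^*\|^2/\varepsilon^2$, which is the extragradient order. If $A=K$, then $A$ lies in a cube of side $D$, and Lemma 4(c),(d) gives $\Lambda\le7n\log(1+12D/\varepsilon)$, which is the center of gravity order.

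## 4 Lower bounds and examples

From now on $K$ is compact, with diameter $D>0$. We consider all methods, deterministic or randomized, that know $K$, $L$ and $\varepsilon$, and that learn about $T$ by evaluating it at adaptively chosen points of $K$.

Let $N(K,\varepsilon)$ be the least integer $N\geq1$ for which some method has the following property: for every $L$-Lipschitz pseudomonotone $T$, with probability at least $2/3$, one of its first $N$ evaluation points is an $\varepsilon$-solution. Rescaling $T$ shows that this number does not depend on $L$. In the setting of Corollary 1, any bound on $\Lambda$ that is uniform in $u^*\in K$ gives

$$N(K,\varepsilon)\le1+3\Lambda.\tag{12}$$

We first construct the hard operators.

**Proposition 1** *Let $K\supset K_1\supset\dots\supset K_m$ be nonempty compact convex sets, and let $L,\varepsilon>0$. To this chain one can assign an $L$-Lipschitz pseudomonotone operator $T$ on $\mathbb R^n$ with the following property. If $x\in K$ and*

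$$\operatorname{dist}(x,K_j)\ge20\,\varepsilon\log(6m),\tag{13}$$

*then $x$ is not an $\varepsilon$-solution, and $T(x)$ does not depend on $K_{j+1},\dots,K_m$.*

*Proof* After rescaling the space and the operator, we may assume $\varepsilon=1/10$ and $L=2$. Put $M=16m^2$ and $\delta_i(x)=\operatorname{dist}(x,K_i)$. For $t\in[0,m]$, define

$$\lambda_i(t)=\min\{1,(t-i+1)_+\},\qquad f_t(x)=\sum_{i=1}^m\lambda_i(t)\cosh\delta_i(x).$$

The function $f_t(x)$ is convex and continuously differentiable in $x$. It is continuous and strictly increasing in $t$, and $f_0=0$. Set

$$t(x)=\max\{t\in[0,m]:f_t(x)\le M\},\qquad T(x)=\frac1M\nabla f_t(x)\Big|_{t=t(x)}.$$

Note that $f_{t(x)}(x)=M$ whenever $t(x)<m$.

*Pseudomonotonicity.* Suppose that $\langle T(x),y-x\rangle\ge0$. By convexity, $f_{t(x)}(y)\ge f_{t(x)}(x)$. We cannot have $t(y)>t(x)$, because then

$$f_{t(y)}(y)>f_{t(x)}(y)\ge f_{t(x)}(x)=M.$$

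If $t(y)=t(x)$, then $f_{t(y)}(y)\ge f_{t(y)}(x)$. The same inequality holds if $t(y)<t(x)$, since then $f_{t(y)}(y)=M$. In both cases convexity gives

$$M\langle T(y),y-x\rangle\ge f_{t(y)}(y)-f_{t(y)}(x)\ge0.$$

*Lipschitz continuity.* Let $S$ be the gradient of $v\mapsto\cosh\|v\|$. Both $\|S(v)\|$ and the operator norm of $S'(v)$ are at most $\cosh\|v\|$. We have $\nabla(\cosh\delta_i)(x)=S(x-P_{K_i}(x))$, and $I-P_{K_i}$ is nonexpansive. Hence the norm of $\nabla(\cosh\delta_i)$ at $x$ and its local Lipschitz constant at $x$ are both at most $\cosh\delta_i(x)$. Summing over $i$ and integrating along segments, we see that $f_t$ and $\nabla f_t$ are $M$-Lipschitz on the convex set $\{f_t\le M\}$.

Take $x,y$ with $s:=t(y)\le t:=t(x)$. Both points lie in $\{f_s\le M\}$, so

$$\|\nabla f_s(x)-\nabla f_s(y)\|\le M\|x-y\|.$$

If $s<t$, then $f_s(y)=M$. Since $\lambda_i(t)\ge\lambda_i(s)$ for all $i$, we get

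$$\|\nabla f_t(x)-\nabla f_s(x)\|\le f_t(x)-f_s(x)\le f_s(y)-f_s(x)\le M\|x-y\|.$$

Thus $\|T(x)-T(y)\|\le2\|x-y\|$.

*Dependence on the chain.* Let $x\in K$ satisfy (13). Then $\cosh\delta_j(x)\ge18m^2>M$. Hence $t(x)<j$ and $f_{t(x)}(x)=M$, and both $t(x)$ and $T(x)$ are determined by $K_1,\dots,K_j$.

*The residual.* For this $x$, write $\lambda_i=\lambda_i(t(x))$, $\delta_i=\delta_i(x)$ and $p_i=P_{K_i}(x)$. Put $\nu_i=(x-p_i)/\delta_i$, omitting terms with $\delta_i=0$. Then

$$T(x)=\frac1M\sum_i\lambda_i\sinh(\delta_i)\,\nu_i=\sum_ic_i(x-p_i),\qquad c_i=\frac{\lambda_i\sinh\delta_i}{M\delta_i}.$$

Since $\sinh\delta\le\delta\cosh\delta$, we have $\sum_ic_i\le1$. So $x-T(x)/2\in K$, and $e(x,1/2)=T(x)/2$. It remains to show that $\|T(x)\|>1/5$.

For $i\le i'$ we have $p_{i'}\in K_i$, and Lemma 1(a) gives $\langle x-p_i,x-p_{i'}\rangle\ge\delta_i^2$. Therefore

$$\langle\nu_i,\nu_{i'}\rangle\ge\delta_i/\delta_{i'}>0.\tag{14}$$

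Let $l=\lceil t(x)\rceil$, so that $\lambda_i=1$ for $i<l$ and $\lambda_i=0$ for $i>l$. We use the fact that $\sinh\delta\ge0.9\cosh\delta$ when $\cosh\delta\ge4$.

If $\lambda_l\cosh\delta_l\ge M/4$, then (14) gives $\langle T(x),\nu_l\rangle\ge0.9/4>1/5$.

Otherwise $\sum_{i<l}\cosh\delta_i>3M/4$. Let $I=\{i<l:\cosh\delta_i\ge4m\}$. The other indices contribute at most $4m^2=M/4$, so $\sum_{i\in I}\cosh\delta_i>M/2$. For $i\in I$,

$$\cosh(2\delta_i)\ge\cosh^2\delta_i\ge M\ge\cosh\delta_{l-1},$$

and hence $\delta_i/\delta_{l-1}\ge1/2$. By (14), $\langle T(x),\nu_{l-1}\rangle\ge0.9\cdot\frac12\cdot\frac12>1/5$. □

**Theorem 3** *Suppose that $K$ contains a parallelotope $a+\sum_{i=1}^m[0,1]v_i$ such that*

$$\operatorname{dist}\bigl(v_i,\operatorname{span}\{v_{i+1},\dots,v_m\}\bigr)\ge40\,\varepsilon\log(6m),\qquad i=1,\dots,m.$$

*Then $N(K,\varepsilon)\ge m/3$.*

*Proof* Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{0,1\}$. Let $T$ be the operator that Proposition 1 assigns to the chain

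$$K_j=a+\sum_{i\le j}\xi_iv_i+\sum_{i>j}[0,1]v_i.$$

Given $\xi_1,\dots,\xi_{j-1}$, the two possible sets $K_j$ are at distance at least $40\varepsilon\log(6m)$ from each other. Hence any point $x$ satisfies (13) for at least one of them.

Fix a method and condition on its random choices. When it asks for $T(x)$, uncover new bits $\xi_j$ in order, until (13) holds for the index $j$ just uncovered. We then call the query *closed*. If the bits run out before the query is closed, the procedure ends.

By Proposition 1, the point of a closed query is not an $\varepsilon$-solution, and the value of $T$ there is determined by the uncovered bits. So, until the procedure ends, each query point is a function of the bits already uncovered. Each new bit therefore closes the current query with conditional probability at least $1/2$.

Let $U$ be the number of bits uncovered during the first $N$ queries. At most $N$ of these bits close a query, so $\mathbb EU\le2N$. If one of the first $N$ points is an $\varepsilon$-solution, then the bits ran out and $U=m$. By Markov's inequality, this has probability at most $2N/m$.

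Averaging over the random choices of the method, we find a fixed $\xi$ for which its success probability is at most $2N/m$. Success with probability $2/3$ thus requires $N\ge m/3$. □

We now evaluate both bounds on two classes of sets. Call $K$ *solid* if $x\in K$ implies $(\theta_1x_1,\dots,\theta_nx_n)\in K$ for all $\theta\in[0,1]^n$. Examples are $\ell_p$ balls, centered axis-parallel boxes and ellipsoids, and bounded sets $\{x\ge0:Bx\le c\}$ where $B$ and $c$ have nonnegative entries. Put

$$s(K,\varepsilon)=\max_{x\in K}\sum_{i=1}^n\min\Bigl\{\frac{x_i^2}{\varepsilon^2},1\Bigr\}.$$

For any $K$, let $\kappa_j=\inf_E\max_{x\in K}\operatorname{dist}(x,E)$ be the Kolmogorov width, where $E$ ranges over the affine subspaces of dimension $j$. Put

$$b(K,\varepsilon)=\min_{0\le j\le n}\Bigl(j+\frac{\kappa_j}\varepsilon\Bigr).$$

**Theorem 4** *There are absolute constants $c,C>0$ such that the following hold for every compact convex set $K\subset\mathbb R^n$ of diameter $D>0$ and every $\varepsilon>0$.*

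(i) *If $K$ is solid, then*

$$\frac{c\,s(K,\varepsilon)}{\log^2(6n)}\le N(K,\varepsilon)\le1+C\,s(K,\varepsilon)\log^{3/2}\Bigl(2+\frac{nD}\varepsilon\Bigr).$$

(ii) *If $K$ is a polytope with $V$ vertices, then*

$$\frac{c\,b(K,\varepsilon)}{\log(6n)}\le N(K,\varepsilon)\le1+C\,b(K,\varepsilon)\Bigl(\log\Bigl(2+\frac D\varepsilon\Bigr)+\sqrt{\log V}\Bigr).$$

*Algorithm 1, with $\bar\rho=1/L$ and $\sigma=\varepsilon/12$, attains the upper bounds. One takes $A=\operatorname{conv}(K\cap\varepsilon\mathbb Z^n)$ in (i) and $A=K$ in (ii).*

*Proof* Write $N=N(K,\varepsilon)$ and $\eta=40\varepsilon\log(6n)$.

(i) Let $s=s(K,\varepsilon)$ and $P=K\cap\varepsilon\mathbb Z^n$. Round the coordinates of $x\in K$ toward zero to multiples of $\varepsilon$. This gives a point of $P$ whose squared distance from $x$ is at most $\sum_i\min\{x_i^2,\varepsilon^2\}\le s\varepsilon^2$. Thus $P$ is an $r$-net with $r=\varepsilon\sqrt s$.

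A point of $P$ has at most $s$ nonzero coordinates. Each has modulus at most $D$, because $0\in K$. Hence

$$h=\log|P|\le s\log(1+2nD/\varepsilon).$$

If $s<1$, then $h=0$. If $s\ge1$, then $J\le\lceil\log_2(1+D/\varepsilon)\rceil$. In both cases (11) and (12) give the upper bound.

For the lower bound, let $x$ attain $s(K,\eta)$. The numbers $\min\{x_i^2/\eta^2,1\}$ lie in $[0,1]$. Split them greedily into $m\le n$ groups with sums in $[1,2)$ and a remainder with sum less than $1$. Let $v_j$ agree with $x$ on the $j$th group and vanish elsewhere. These vectors are orthogonal and have norm at least $\eta$. Since $K$ is solid, it contains $\sum_j[0,1]v_j$. Theorem 3 gives $m\le3N$, which is trivial if $m=0$. Hence

$$(\varepsilon/\eta)^2s(K,\varepsilon)\le s(K,\eta)<2m+1\le7N.$$

(ii) Let $E$ be an affine subspace of dimension $j$, and let $\kappa=\max_{x\in K}\operatorname{dist}(x,E)$. After a translation, $E$ is a linear subspace. Then $K$ lies in the product of a cube of side $D$ in $E$ and the projection of $K$ onto $E^\perp$. That projection is the convex hull of $V$ points of norm at most $\kappa$. By Lemma 4,

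$$\log W_\sigma(K)\le j\log(1+D/\sigma)+\kappa\sqrt{2\log V}/\sigma.$$

Taking the infimum over $E$ and $j$, and using (6) and (12), gives the upper bound.

For the lower bound, put $b=b(K,\varepsilon)\le n$ and $m=\lfloor b\varepsilon/(2\eta)\rfloor\le b/2$. Suppose that $m\ge1$. For $j<m$ we have

$$\kappa_j\ge(b-j)\varepsilon\ge b\varepsilon/2\ge m\eta.$$

We can therefore choose $x_0,\dots,x_m\in K$ successively so that each $x_i$, $i\geq1$, is at distance at least $m\eta$ from the affine hull of its predecessors. The point $a=x_0$ and the vectors $v_i=(x_{m+1-i}-x_0)/m$ satisfy the hypothesis of Theorem 3. Thus $m\le3N$, and this also holds for $m=0$. We conclude that $b\varepsilon/(2\eta)<m+1\le4N$. □

In the following examples $n\ge2$ and $0<\varepsilon\le1$.

**Example 1** Let $K=\{x\ge0:\sum_ix_i=1\}$. By Lemma 4(b), $w(K)\le\sqrt{2\log n}$. A $j$-dimensional affine subspace, $j<n$, lies in a linear subspace of dimension $j+1$. The squared distances of the $n$ vertices from that linear subspace sum to $n-j-1$, so $\kappa_j^2\ge1-(j+1)/n$. Hence $b(K,\varepsilon)$ is at least a constant times $\min\{n,1/\varepsilon\}$. For $n\ge1/\varepsilon$, Theorem 4(ii) and Corollary 1(i) give

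$$\frac{c}{\varepsilon\log(6n)}\le N(K,\varepsilon)\le\frac{C\sqrt{\log n}}\varepsilon.$$

When $n$ is of order $\varepsilon^{-2}$, both rates in Remark 3 are at least of order $\varepsilon^{-2}$ in the worst case. Algorithm 1 needs only $O(\varepsilon^{-1}\sqrt{\log(2/\varepsilon)})$ evaluations.

**Example 2** Let $K$ be the unit $\ell_p$ ball with $1\le p\le2$, or its nonnegative part. The inequality $\min\{t^2,1\}\le|t|^p$ gives $s(K,\varepsilon)\le\min\{n,\varepsilon^{-p}\}$. Vectors with entries in $\{0,\varepsilon\}$ give $s(K,\varepsilon)\ge\min\{n,\lfloor\varepsilon^{-p}\rfloor\}$. By Theorem 4(i), $N(K,\varepsilon)$ equals $\min\{n,\varepsilon^{-p}\}$ up to factors polylogarithmic in $n/\varepsilon$.

**Example 3** Let $K=\{x:\sum_ii^{2\alpha}x_i^2\le1\}$ with $\alpha>0$. For every integer $j\ge1$ we have $s(K,\varepsilon)\le j+j^{-2\alpha}\varepsilon^{-2}$. If $j^{2\alpha+1}\varepsilon^2\le1$, then also $s(K,\varepsilon)\ge\min\{n,j\}$. Since $s(K,\varepsilon)\le n$, Theorem 4(i) shows that $N(K,\varepsilon)$ equals $\min\{n,\varepsilon^{-2/(2\alpha+1)}\}$ up to factors polylogarithmic in $n/\varepsilon$.

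Corollary 1 and Theorem 3 apply to all compact convex sets. We do not claim that they match outside the two classes of Theorem 4.

## References

1. Facchinei, F, Pang, JS: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Matecon **12**, 747-756 (1976)
3. Solodov, MV, Tseng, P: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814-1830 (1996)
4. He, BS: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69-76 (1997)
5. Bnouhachem, A, Ansari, QH, Wen, CF: A projection descent method for solving variational inequalities. J. Inequal. Appl. (2015)
6. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765-776 (1999)
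7. Ye, M, He, Y: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141-150 (2015)
8. Burachik, RS, Díaz Millán, R: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. **28**, 149-166 (2020)
9. Dang, CD, Lan, G: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277-310 (2015)
10. Anagnostides, I, Farina, G, Sandholm, T, Zhang, BH: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
11. Loginov, T, Gasnikov, A, Dorn, Y, Shestakov, A, Tupitsa, N, Osmanov, O, Dvinskikh, D: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
12. Newman, DJ: Location of the maximum on unimodal surfaces. J. ACM **12**, 395-398 (1965)
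13. Littlestone, N, Warmuth, MK: The weighted majority algorithm. Inf. Comput. **108**, 212-261 (1994)
14. Langford, J, Shawe-Taylor, J: PAC-Bayes & margins. In: Advances in Neural Information Processing Systems 15 (2002)
15. Gilad-Bachrach, R, Navot, A, Tishby, N: Bayes and Tukey meet at the center point. In: Proc. COLT (2004)
16. Bubeck, S, Klartag, B, Lee, YT, Li, Y, Sellke, M: Chasing nested convex bodies nearly optimally. In: Proc. SODA (2020)
17. Yang, Y, Barron, A: Information-theoretic determination of minimax rates of convergence. Ann. Stat. **27**, 1564-1599 (1999)
18. Mourtada, J: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
19. Donoho, DL, Johnstone, IM: Ideal spatial adaptation by wavelet shrinkage. Biometrika **81**, 425-455 (1994)
20. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
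21. Calamai, PH, Moré, JJ: Projected gradient methods for linearly constrained problems. Math. Program. **39**, 93-116 (1987)
22. Lovász, L, Vempala, S: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307-358 (2007)
23. McMullen, P: Inequalities between intrinsic volumes. Monatsh. Math. **111**, 47-53 (1991)
24. Vitale, RA: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172-2178 (1996)
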